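# The approximation threshold of bi-quadratic optimization with quadratic constraints, in terms of the smaller dimension

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the maximization of a bi-quadratic form in $x\in\mathbb R^m$ and $y\in\mathbb R^n$ under homogeneous quadratic constraints. For bounded problems with at most one indefinite constraint, a relative approximation ratio $1/\min\{m,n\}$, up to factors logarithmic in the numbers of constraints, is attainable in randomized polynomial time. We prove that this exponent is optimal under the randomized exponential time hypothesis: no polynomial time algorithm attains the ratio $\min\{m,n\}^{-1+\epsilon}$, either for the problem or for its bi-linear semidefinite relaxation. The hard instances have nonnegative objectives and convex constraints. They are unbalanced, with $n$ and the numbers of constraints quasi-polynomial in $m$. Under the same hypothesis and in the same regime, the exponent of He, Li and Zhang for multilinear forms over intersections of ellipsoids is optimal in every order $D\ge3$.

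**Keywords** Bi-quadratic optimization · Semidefinite programming relaxation · Hardness of approximation · Low-degree test

**Mathematics Subject Classification** 90C22 · 90C26 · 90C59 · 68Q17

## 1 Introduction

The subject of this paper is the bi-quadratic maximization model

$$
\begin{aligned}\max\ & f(x,y):=\mathcal Bxxyy\\ \text{s.t. }& x^\top A_ix\le1,\quad i=0,1,\dots,m_1,\\ & y^\top B_jy\le1,\quad j=1,\dots,n_1,\end{aligned}\tag{1}
$$

where $x\in\mathbb R^m$, $y\in\mathbb R^n$ and $\mathcal Bxxyy=\sum\mathcal B_{ijkl}x_ix_jy_ky_l$. The symmetric matrix $A_0$ may be indefinite, and all other $A_i$ and $B_j$ are positive semidefinite. We assume throughout that some nonnegative combination of the $A_i$, and some nonnegative combination of the $B_j$, are positive definite. The bi-linear semidefinite programming (SDP) relaxation of (1) is

$$
\begin{aligned}\max\ & (\mathcal BX)\bullet Y\\ \text{s.t. }& A_i\bullet X\le1,\quad i=0,1,\dots,m_1,\\ & B_j\bullet Y\le1,\quad j=1,\dots,n_1,\\ & X\succeq0,\ Y\succeq0.\end{aligned}\tag{2}
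$$

We write $f_{\max}$ and $g^{\rm sdp}_{\max}$ for the two optimal values.

Zhang, Ling and Qi [21], extending work of Ling et al. [15] on unit spheres, showed that approximate solutions of (2) can be rounded to solutions of (1) with a logarithmic loss for each block of constraints. Since (2) is itself NP-hard, the main question is how well either problem can be approximated. Under additional assumptions, they obtained a ratio of order $1/((m_1+n_1)\max\{m,n\}^2)$ for (2).

The best general ratios come from He, Li and Zhang [8]. For a $D$-linear form over intersections of co-centered ellipsoids of dimensions $d_1\le\dots\le d_D$, their ratio is $(d_1\cdots d_{D-2})^{-1/2}$, up to logarithms of the number of constraints. The two largest dimensions do not appear. For bi-quadratic forms this approach gives $1/\min\{m,n\}$. On spheres, So [18] gained a logarithmic factor, and Bhattiprolu et al. [7] traded running time for accuracy. For the special case of the $2\to4$ norm, Hopkins and Tiegel [11] recently improved the exponent.

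The known lower bounds do not match these exponents. Barak et al. [4] ruled out factors $\exp((\log n)^{1/2-\epsilon})$ on spheres under the exponential time hypothesis. Bhattiprolu [6] proved almost polynomial hardness for the related subspace distortion problem. The polynomial gaps discussed in [7] concern particular relaxations or oracle algorithms.

We show that, as a function of the smaller dimension, the exponent for (1) is exactly one. Under the randomized exponential time hypothesis and for every $\epsilon>0$, no polynomial time algorithm can distinguish

$$f_{\max}\ge\tfrac12\qquad\text{from}\qquad g^{\rm sdp}_{\max}\le\min\{m,n\}^{-1+\epsilon}.$$

This holds already for problems of the form

$$
\begin{aligned}\max\ & \textstyle\sum_k\sum_l\,(b_{kl}^\top x)^2y_{kl}^2\\ \text{s.t. }& x^\top x\le1,\quad (a_i^\top x)^2\le1\ \text{ for all } i,\\ & \textstyle\sum_l y_{kl}^2\le1\ \text{ for all } k.\end{aligned}\tag{3}
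$$

(The redundant matrix $A_0=\mathrm{diag}(1,-1,0,\dots,0)$ may be added.) In our instances, $n$, $m_1$ and $n_1$ are quasi-polynomial in $m$. The logarithmic factors in the upper bound are therefore $m^{o(1)}$, and the two bounds match. We obtain no lower bound when $n$ is polynomial in $m$.

The many constraints on $x$ are essential, because without the $a_i$ problem (3) has a simple $m^{-1/2}$-bound approximation algorithm. The proof uses them as follows. A satisfying assignment is encoded by polynomials over a finite field, and $y$ chooses their restrictions to hyperplanes. The vector $x$ records restrictions to small subspaces. A signed combination over several subspace dimensions cancels the contribution of any agreement that is confined to a few proper subspaces. The constraints $a_i$ impose this cancellation on every feasible $x$, and an agreement theorem shows that any other substantial agreement yields a satisfying assignment. A random projection then reduces the dimension of $x$ to almost the size of the gap.

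Section 2 gives the upper bound. Section 3 develops the algebraic tools, and Sect. 4 proves the lower bound. Section 5 treats multilinear forms and discusses the scope of the results.

**Notation** We write $A\bullet B=\mathrm{tr}(A^\top B)$, and $\|\cdot\|$ for the Euclidean or the spectral norm. The input length is $N$. Probabilities and expectations over finite sets refer to the uniform distribution unless stated otherwise.

## 2 An approximation bound for the maximization model

Let $\underline f$ be the minimum of $f$ on the feasible set of (1). Since the origin is feasible, $\underline f\le0\le f_{\max}$.

**Definition 1** A feasible pair $(x,y)$ is an *$r$-bound approximation solution* if $f(x,y)\ge rf_{\max}$. It is an *$r$-relative approximation solution* if $f(x,y)-\underline f\ge r(f_{\max}-\underline f)$.

The two notions coincide for nonnegative $f$, and in particular for (3).

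We need three Gaussian estimates. Part (a) follows from [9, Lemma 3.1], and part (b) is from [19]. For (c), diagonalize and condition on all variables except the one with the largest coefficient. The $\chi_1^2$ density is decreasing, so an interval of length $2\cdot10^{-5}$ has probability below $1/100$.

**Lemma 1** *Let $A$ be symmetric and $\xi\sim\mathcal N(0,Z)$.*

*(a) $\mathrm{Prob}\{\xi^\top A\xi\le A\bullet Z\}\ge3/100$.*

*(b) If $A\succeq0$ and $\gamma\ge1$, then $\mathrm{Prob}\{\xi^\top A\xi>\gamma A\bullet Z\}\le\exp((1-\gamma+\ln\gamma)/2)$.*

*(c) $\mathrm{Prob}\{|\xi^\top A\xi|<10^{-5}\|Z^{1/2}AZ^{1/2}\|\}\le1/100$.*

The next result combines the method of [8] with [9]. We include it so that the upper bound covers the indefinite constraint.

**Theorem 1** *An $r$-relative approximation solution of (1) can be found in randomized polynomial time, where*

$$r=\Omega\Big(\frac1{\min\{m,n\}\ln(2m_1)\ln(2n_1)}\Big).$$

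*Proof* The argument permits an indefinite constraint in either block, so assume $m\le n$. Let $(x^*,y^*)$ maximize $|f|$, with value $v$, and write $f(x,y^*)=x^\top Mx$.

Approximately maximize $\ln\det X$ over the matrices $X$ feasible in (2). By first-order optimality, we obtain a feasible $Z\succ0$ with $Z^{-1}\bullet X\le2m$ for every feasible $X$. Hence $v\le2m\|Z^{1/2}MZ^{1/2}\|$.

Draw $\xi\sim\mathcal N(0,Z)$, and let $\gamma$ be a sufficiently large multiple of $\ln(2m_1)$. By Lemma 1, with probability at least $1/100$ the vector $x=\xi/\sqrt\gamma$ is feasible and $|f(x,y^*)|=\Omega(v/(m\gamma))$.

Now fix $x$. Each of the quadratic forms $\pm f(x,\cdot)$ can be maximized within a factor $O(\ln(2n_1))$ by the randomized rounding of [9, Theorem 4.2], which allows one indefinite constraint. After repetitions we have a feasible pair with $|f(x,y)|=\Omega(rv)$. The better of this pair and the origin has value at least $\underline f+|f(x,y)|$. Since $f_{\max}-\underline f\le2v$, the result follows. □

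## 3 Polynomials on subspaces

Let $q$ be a prime, $\mathbb F=\mathbb F_q$ and $V=\mathbb F^L$. Subspaces and hyperplanes are linear, and $\mathcal H$ is the set of hyperplanes of $V$. For a tuple $\mathbf v=(v_1,\dots,v_i)$, the notation $\mathbf v\subset U$ means that every entry lies in $U$. We write $P|_{\mathbf v}$ for the restriction of $P$ to the span of $\mathbf v$.

The dimension $L$, the tuple lengths and the codimension bounds below are constants. The degree bound $d$ and the number $\ell$ of polynomials are at most $(\log q)^{O(1)}$. All statements are for sufficiently large $q$. In particular all degrees are below $q$, so polynomials are determined by their values.

### 3.1 Vanishing on a random subspace

The degree of an algebraic set over $\overline{\mathbb F}$ is the sum of the degrees of its irreducible components. We use Bézout's inequality $\deg(X\cap X')\le\deg X\deg X'$ [10] and two standard consequences. The common zero set of polynomials of degree at most $d$ in at most $L$ variables has degree at most $d^L$. A set $X$ has at most $\deg X\cdot q^{\dim X}$ points with coordinates in $\mathbb F$.

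Let $P$ be a nonzero tuple of polynomials of degree at most $d$ on a subspace $Y\subseteq V$. Let $\mathcal M_j(P)$ consist of the inclusion-maximal subspaces on which $P$ vanishes that have codimension at most $j$ in $Y$. Subspaces of minimal codimension in a hypersurface were studied by Kazhdan and Polishchuk [13]. We need only the following crude bounds, whose exponents do not depend on $d$ or $L$.

**Lemma 2** *Let $1\le j\le i$.*

*(a) $|\mathcal M_j(P)|\le q^{j^2+1}$.*

*(b) For $\mathbf v\in Y^i$, the probability that $P|_{\mathbf v}=0$ while $\mathbf v$ lies in no member of $\mathcal M_j(P)$ is at most $q^{1-(j+1)(i-j)}$.*

*Proof* For an irreducible set $X$ containing the origin, put

$$X^\flat=\{v\in Y: X+tv=X\text{ for all }t\in\overline{\mathbb F}\}.$$

This is a subspace contained in $X$. We define families $\mathcal X(u_1,\dots,u_s)$ recursively, always retaining only components through the origin. The family $\mathcal X(\emptyset)$ consists of the components of the zero set of $P$. For each $X\in\mathcal X(u_1,\dots,u_{s-1})$ with $u_s\notin X^\flat$, fix $t$ with $X+tu_s\ne X$, and put the components of $X\cap(X+tu_s)$ in $\mathcal X(u_1,\dots,u_s)$.

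Members of $\mathcal X(u_1,\dots,u_s)$ have codimension at least $s+1$. For $s\le j$, their total degree is at most $\delta=d^{L2^j}=q^{o(1)}$. If a subspace $U$ lies in $X$ and $u_s\in U\setminus X^\flat$, then $U$, extended to $\overline{\mathbb F}$, lies in a member of the next family.

(a) Fix $U\in\mathcal M_j(P)$ and choose $u_1,\dots,u_j\in Y$ at random. They all lie in $U$ with probability at least $q^{-j^2}$. Given this, follow components $X$ containing $U$. Whenever $U\not\subseteq X^\flat$, the next vector avoids $X^\flat$ with probability at least $1-1/q$. There cannot be $j$ successful steps, since $U$ has codimension at most $j$.

Thus, with probability at least $q^{-j^2}/2$, we reach some $X$ with $U\subseteq X^\flat$, and then $U=X^\flat$ by maximality. One sequence produces at most $j\delta$ subspaces in this way. Hence $|\mathcal M_j(P)|\le2j\delta q^{j^2}$.

(b) Let $\mathbf v$ belong to the event. Follow components containing its span, choosing each $u_s$ among the entries of $\mathbf v$ outside $X^\flat$. Either we complete $j$ steps, or we stop with $\mathbf v\subset X^\flat$. In the second case $X^\flat$ has codimension at least $j+1$, since otherwise it lies in a member of $\mathcal M_j(P)$.

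In both cases, at most $j$ entries determine at most $2\delta$ sets of density at most $\delta q^{-j-1}$, one of which contains all the remaining entries. The probability is therefore at most $(i+1)^j\,2\delta\,(\delta q^{-j-1})^{i-j}$. □

The next lemma is a truncated Möbius inversion.

**Lemma 3** *Let $\mathcal U$ be a family of at most $M$ proper subspaces of $Y$, and let $j\ge1$. There are integers $c_U$, indexed by the subspaces of codimension $1,\dots,j$ in $Y$, with $1+\sum|c_U|\le(M+1)^{j^2}$, such that for every $i$ the identity*

$$\mathbf 1[\mathbf v\text{ lies in a member of }\mathcal U]=\sum_Uc_U\mathbf 1[\mathbf v\subset U]$$

*fails with probability at most $M^{j+1}q^{-(j+1)i}$ over $\mathbf v\in Y^i$.*

*Proof* Let $\mathcal L$ consist of those intersections of nonempty subfamilies that have codimension at most $j$. Each is an intersection of at most $j$ members, so $|\mathcal L|\le M^j$. Define $c_U=1-\sum_{U'\in\mathcal L,\,U'\supsetneq U}c_{U'}$ on $\mathcal L$, and $c_U=0$ elsewhere. Including one more codimension multiplies $1+\sum|c_U|$ by at most $1+M^j$, which gives the first bound.

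If no member contains $\mathbf v$, both sides vanish. Otherwise let $U$ be the intersection of all members containing $\mathbf v$. If $U\in\mathcal L$, the right side equals $1$ by definition. If not, $\mathbf v$ lies in an intersection of at most $j+1$ members that has codimension at least $j+1$. A union bound finishes the proof. □

For integers $e\ge J\ge2$, put $\eta=q^{-Je}$ and define weights $h_e,\dots,h_{e+J}$ by

$$h(z)=\sum_ih_iz^i=z^e\prod_{t=1}^J\frac{z-q^{-t}}{1-q^{-t}}.$$

Then $\sum|h_i|\le2$ and $h(1)=1$. Moreover $|h(q^{-t})|\le2q^{-(J+1)e}$ for every integer $t\ge1$, since this value is zero for $t\le J$.

**Lemma 4** *Let $e$ be sufficiently large in terms of $J$ alone. Let $U$ be a proper subspace of $V$ and $P$ a tuple of polynomials of degree at most $d$ on $U$. The number*

$$S=\sum_ih_iq^i\ \mathrm{Prob}_{\mathbf v\in V^i}\{\mathbf v\subset U,\ P|_{\mathbf v}=0\}$$

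*equals $1$ if $U$ is a hyperplane and $P=0$. In every other case, $|S|\le\eta$.*

*Proof* Let $k$ be the codimension of $U$. Then $S=\sum_ih_iq^{-(k-1)i}z_i$, where $z_i=\mathrm{Prob}_{\mathbf v\in U^i}\{P|_{\mathbf v}=0\}$. If $P=0$, then $S=h(q^{1-k})$, and the claim follows.

Otherwise apply Lemmas 2 and 3 with $j=J$ and $\mathcal U=\mathcal M_J(P)$. They give

$$z_i=\sum_{t=1}^Jn_tq^{-ti}+\varepsilon_i,\qquad\sum_t|n_t|\le q^C,\qquad|\varepsilon_i|\le q^{C-(J+1)i},$$

where $C$ depends only on $J$ and the $n_t$ do not depend on $i$. Hence

$$|S|\le\sum_t|n_t|\,|h(q^{1-k-t})|+2q^{C-(J+1)e}\le4q^{C-(J+1)e},$$

which is at most $\eta$ for $e>C$. □

Thus the test uses subspaces of dimension at most $2e$, yet has error $q^{-Je}$ for arbitrarily large $J$. This is the source of the optimal exponent.

### 3.2 An agreement theorem

A *label* on a subspace $U$ is a pair $\sigma=(P,\Gamma)$. Here $P=(P_1,\dots,P_\ell)$ consists of polynomials on $U$, and $\Gamma=(\Gamma_1,\dots,\Gamma_\ell)$ consists of polynomial maps $U\to V^*$, all of degree at most $d$. Restricting a label restricts its argument, while the values of $\Gamma_\alpha$ remain in $V^*$.

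A label on a hyperplane $W$ is *compatible* if, for all $u\in W$ and all $\alpha$, the form $\Gamma_\alpha(u)$ restricted to $W$ is the differential of $P_\alpha$ at $u$. A tuple $P$ on $V$ has the label $\widehat P=(P,\mathrm dP)$, whose restrictions to hyperplanes are compatible. Recording derivatives along with values is borrowed from multiplicity codes [14].

Fix an integer $T\ge2$ and set

$$k_0=600T^3,\qquad\kappa=(k_0+2)(2T+2),\qquad j_0=20\kappa.$$

For an integer $\mu\ge10(j_0+2)^2$, set

$$e=2T^2\mu,\qquad\theta=q^{-Te},\qquad C_0=j_0e.\tag{4}$$

The constants $e$ and $C_0$ do not depend on $L$.

Suppose that every $W\in\mathcal H$ carries a compatible label $\sigma_W=(P_W,\Gamma_W)$. Two hyperplanes *agree* if $P_W=P_{W'}$ on $W\cap W'$. A pair $(\mathbf v,\tau)$ is *popular* if at least a $\theta$ fraction of all $W\in\mathcal H$ satisfy $\mathbf v\subset W$ and $\sigma_W|_{\mathbf v}=\tau$. We call $\mathbf v\subset W$ *popular for $W$* if $(\mathbf v,\sigma_W|_{\mathbf v})$ is popular.

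**Proposition 1** *Let $e\le i\le2e$. Suppose that less than a $q^{-C_0}$ fraction of the ordered pairs of hyperplanes agree. Then, for all but a $\theta$ fraction of $W\in\mathcal H$, there are at most $q^{\mu+1/2}$ hyperplanes of $W$ that together contain all but $\theta|W|^i$ of the tuples in $W^i$ that are popular for $W$.*

*Proof* For each $W$, start with its popular tuples. While more than $\theta|W|^i$ remain and some hyperplane of $W$ contains at least a $q^{-\mu}$ fraction of them, remove the tuples in that hyperplane. This takes at most $\lceil q^\mu\ln(1/\theta)\rceil\le q^{\mu+1/2}$ steps.

Suppose that the conclusion fails. Then more than a $\theta$ fraction of the $W$ are left with a set $\mathcal S_W$ of popular tuples such that

$$|\mathcal S_W|>\theta|W|^i,\qquad\mathrm{Prob}_{\mathbf v\in\mathcal S_W}\{\mathbf v\subset H\}<q^{-\mu}\ \text{ for every hyperplane }H\text{ of }W.\tag{5}$$

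Let $W$ be uniform among these hyperplanes, and write $j=j_0$. We measure mutual information $I$ and relative entropy $\mathrm{KL}$ to base $q$. For any two distributions and any event, data processing gives

$$\mathbb P(\mathcal E)\log_q\frac1{\mathbb Q(\mathcal E)}\le\mathrm{KL}(\mathbb P\|\mathbb Q)+1.\tag{6}$$

*Step 1: conditioning.* We use the conditioning argument of correlation rounding [16]. Given $W$, let $\phi_0,\phi_1,\dots$ be independent copies of $(\mathbf v,\sigma_W|_{\mathbf v})$, with $\mathbf v$ uniform in $\mathcal S_W$.

Each $\mathbf v$ belongs to at most $1/\theta$ popular pairs. Giving every popular pair mass $\theta|V|^{-i}$ therefore defines a measure of total mass at most one. Given $W$, the density of $\phi_0$ with respect to this measure is at most $\theta^{-2}q^i$. Hence

$$I(W;\phi_0)\le I_0:=(2T+2)e\le6T^3\mu.$$

Since $I(\phi_0;\phi_1,\dots,\phi_{k_0})\le I_0$, the chain rule gives some $k<k_0$ with $I(\phi_0;\phi_{k+1}\mid\phi_1,\dots,\phi_k)\le\mu/100$. Put

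$$\pi=(\phi_1,\dots,\phi_k),\qquad\phi=\phi_0=(\mathbf v,\sigma_W|_{\mathbf v}),\qquad\psi=\phi_{k+1}=(\mathbf u,\sigma_W|_{\mathbf u}).$$

Draw $W'$ from the conditional law of $W$ given $(\pi,\phi)$, conditionally independently of $(W,\psi)$. This construction has the following properties.

1. We have $\mathbf v\subset W\cap W'$ and $\sigma_W|_{\mathbf v}=\sigma_{W'}|_{\mathbf v}$.
2. Given $(W,W',\pi,\phi)$, the tuple $\mathbf u$ is uniform in $\mathcal S_W$.
3. Given $(W',\pi)$, the tuple $\mathbf v$ is uniform in $\mathcal S_{W'}$.
4. We have $I(\mathbf v;\psi\mid W',\pi)\le I(W',\phi;\psi\mid\pi)=I(\phi;\psi\mid\pi)\le\mu/100$.

*Step 2: a large subspace of agreement.* The laws of $(W,\mathbf v)$ and of $W'$ each have relative entropy at most $I_0$ from the uniform distributions on $\mathcal H\times V^i$ and $\mathcal H$. Also $I(W';W,\mathbf v)\le I(W';\pi,\phi)\le k_0I_0$. So $(W,W',\mathbf v)$ has relative entropy at most $(k_0+2)I_0=\kappa e$ from the uniform distribution on $\mathcal H^2\times V^i$.

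When $W$ and $W'$ disagree, put $Y=W\cap W'$ and let $R=(P_{W,\alpha}-P_{W',\alpha})|_Y$ be the first nonzero component of the difference. Consider the event that either $W$ and $W'$ agree, or $\mathbf v\subset Y$ and $R|_{\mathbf v}=0$ while $\mathbf v$ lies in no member of $\mathcal M_j(R)$. By hypothesis and Lemma 2(b), its uniform probability is at most $2q^{-je}$. By (6), its actual probability is at most $(\kappa e+1)/(je-1)<0.1$.

By property 1, with probability at least $0.9$ we therefore have $R\ne0$ and $\mathbf v\subset U$ for some $U\in\mathcal M_j(R)$. Choose such a $U$ as a function of $(W,W',\mathbf v)$. Its codimension in $W$ is at most $j+1$.

Write $Y=U\oplus U^c$. Let $F(u,z)$ be the part of $R(u+z)$ of lowest degree $t$ in $z\in U^c$, so that $1\le t\le d$. Let $Q$ be a nonzero coefficient of $F$, viewed as a polynomial in $z$. Thus $Q$ is a polynomial on $U$.

*Step 3: the span $E$ of $\mathbf u$ is in general position.* We claim that, with conditional probability $1-o(1)$,

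$$E+U=W\qquad\text{and}\qquad Q|_{E\cap U}\ne0.\tag{7}$$

First let $\mathbf u$ be uniform in $W^i$, and condition on its image in $W/U$. Then $E\cap U$ is spanned by at least $i-j-1$ independent uniform vectors of $U$. By Lemma 2(b), except with probability $q^{-je}$, the vanishing of $Q$ on $E\cap U$ implies $E\cap U\subseteq U'$ for some $U'\in\mathcal M_j(Q)$. In that case $(E+U')\cap U=U'\ne U$, so $E+U'\ne W$.

Apart from this exception, failure of (7) puts $\mathbf u$ in a hyperplane of $W$ containing $U$ or some member of $\mathcal M_j(Q)$. There are at most $q^{j+1}+q^{j^2+1}q^{2j+1}\le q^{(j+2)^2}$ such hyperplanes. By property 2 and (5), the failure probability is at most $q^{-je}/\theta+q^{(j+2)^2-\mu}=o(1)$.

*Step 4: derivatives reveal a hyperplane containing $\mathbf v$.* Call $(u,w)\in E^2$ *good* if $u\in U$, $w\in Y$ and $F(u,\bar w)\ne0$, where $\bar w$ is the $U^c$-component of $w$. Under (7), $\bar w$ ranges over all of $U^c$ as $w$ ranges over $E\cap Y$. Hence $F(u,\bar w)$ is a nonzero polynomial on $(E\cap U)\times(E\cap Y)$, and a uniform pair is good with probability at least $q^{-j-2}(1-d/q)$. Sample $q^{j+3}$ pairs, using independent random coefficient vectors for $\mathbf u$. With probability $1-o(1)$, one of them is good.

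For a good pair, let $\lambda\in V^*$ be the coefficient of $s^{t-1}$ in

$$s\longmapsto(\Gamma_{W,\alpha}-\Gamma_{W',\alpha})(u+sw).\tag{8}$$

By compatibility, the restriction of (8) to $Y$ is $\mathrm dR(u+sw)$. Derivatives of $R$ in directions of $U$ are divisible by $s^t$ on this line, so $\lambda|_U=0$. On the other hand, $R(u+sw)=s^tF(u,\bar w)+O(s^{t+1})$, so $\lambda(w)=tF(u,\bar w)\ne0$. Thus $W'\cap\ker\lambda$ is a hyperplane of $W'$ containing $\mathbf v$.

Form the list of all hyperplanes of $W'$ cut out by any coefficient of (8), for any $\alpha$ and any sampled pair lying in $W'$. It has at most $\ell(d+1)q^{j+3}\le q^{j+4}$ members. It is determined by $W'$, $\psi$ and the auxiliary randomness. We have shown that $\mathbf v$ lies in a member with probability at least $0.9-o(1)$.

If $\mathbf v$ and $\psi$ were conditionally independent given $(W',\pi)$, then property 3 and (5) would bound this probability by $q^{j+4-\mu}\le q^{-\mu/2}$. By property 4 and (6), the actual probability is at most $(\mu/100+1)/(\mu/2)<0.1$. This contradiction completes the proof. □

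### 3.3 Encoding a formula on hyperplanes

The next construction follows the usual arithmetization of proof systems [3, 5]. Its soundness proof uses the near-transitivity argument of Raz and Safra [17]. As in [1], the instance has subexponential size.

**Proposition 2** *Fix a positive integer $C_0$, and put $L=2C_0+14$ and $c=1/(15L)$. Given a 3-CNF formula with $\nu$ variables, each occurring a bounded number of times, a randomized procedure constructs $q,d,\ell$ and sets $\Lambda_W$ of compatible labels, $W\in\mathcal H$. It takes time $2^{O(\nu^{1-c})}$ and succeeds with probability $1-o(1)$. We have $\log q=\Theta(\nu^c)$ and $d,\ell\le(\log q)^{O(1)}$, and every proper subspace has at most $2^{O(\nu^{1-c})}$ labels. Moreover:*

*(a) If the formula is satisfiable, some tuple $P$ of degree at most $d$ on $V$ has $\widehat P|_W\in\Lambda_W$ for every $W$.*

*(b) If it is unsatisfiable, then for every choice $\sigma_W\in\Lambda_W$, less than a $q^{-C_0}$ fraction of the ordered pairs of hyperplanes agree.*

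*Proof* Put $\gamma=\lceil\nu^c\rceil$, $\Delta=\gamma^2$, $K=\Delta^L$ and $d=4L\Delta$. Take a prime $q\in[2^\gamma,2^{\gamma+1}]$ and a generator $\zeta$ of $\mathbb F^*$. Let $\Omega=\{1,\zeta,\dots,\zeta^{\Delta-1}\}^L$, a grid of $K$ points.

Place the variables and clauses independently at random points of $\Omega$. For fixed $u,u'\in\Omega$, count the occurrences of a variable at $u$ in a clause at $u'$. This count has mean $O(\nu/K^2)$ and variance $O(\nu)$. By Chebyshev's inequality, with probability $1-O(K^6/\nu)=1-o(1)$, all these counts are at most some $S=O(\nu/K^2)$. Number the occurrences belonging to each pair $(u,u')$ by distinct slots $s\le S$.

For $a\in\mathbb Z^L$ with all $|a_t|<\Delta$, define

$$g_a(x)=(\zeta^{a_1}x_2,\dots,\zeta^{a_{L-1}}x_L,\zeta^{a_L}x_1).$$

For each pair $(u,u')$, fix an $a$ with $g_au=u'$. Every occurrence now has an index $(a,s)$. Introduce unknown polynomials $P_{a,s},P'_{a,s}$ and the identities

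$$P_{a,s}(x)=P'_{a,s}(g_ax).\tag{9}$$

For a variable at $u$, require the values $P_{a,s}(u)$ of its occurrences to be equal. For a clause at $u'$, require $\prod(P'_{a,s}(u')-\varepsilon)=0$. The product runs over its literals, with $\varepsilon=1$ for a positive literal and $\varepsilon=0$ for a negative one.

After padding, these requirements are equations $\Phi_{u,r}=0$, $r\le2KS$, of degree at most three in the values of the unknowns at $u$. With $\delta_u$ the Lagrange polynomials of the grid, introduce further unknowns $Q_{r,t}$ and the identities

$$\sum_{u\in\Omega}\delta_u(x)\,\Phi_{u,r}\big((P_{a,s}(x),P'_{a,s}(x))_{a,s}\big)=\sum_{t=1}^LQ_{r,t}(x)\prod_{k=0}^{\Delta-1}(x_t-\zeta^k).\tag{10}$$

There are $\ell=O(\nu/K)$ unknown polynomials. Let $\Lambda_W$ consist of the compatible labels satisfying (10) on $W$, and (9) on $W\cap g_a^{-1}W$. A proper subspace has at most

$$q^{\ell(L+1)(d+1)^{L-1}}=2^{O(\gamma\nu/\Delta)}=2^{O(\nu^{1-c})}$$

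labels, so these sets can be enumerated in the stated time.

A global solution of (9) and (10) gives a satisfying assignment: set a variable to true when its common value is $1$.

(a) Given a satisfying assignment, interpolate each $P'_{a,s}$ on $\Omega$ with individual degrees below $\Delta$. The prescribed values do not conflict, since $u'$ and $(a,s)$ determine the occurrence. Define $P_{a,s}$ by (9). The left side of (10) vanishes on $\Omega$ and has degree at most $d$. Hence suitable $Q_{r,t}$ of degree at most $d$ exist [2, Theorem 1.1].

(b) Suppose that at least a $q^{-C_0}$ fraction of the pairs agree. If $W_1,W_2$ disagree and $W_3$ agrees with both, then $W_1\cap W_2\cap W_3$ is a hyperplane of $W_1\cap W_2$ on which their nonzero difference vanishes. There are at most $d$ such hyperplanes, and so at most $2dq^2$ choices of $W_3$.

Let $n_W$ count the hyperplanes agreeing with $W$, and let $t_W$ count the ordered disagreeing pairs among them. Then

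$$\sum_Wn_W^2\ge q^{-2C_0}|\mathcal H|^3,\qquad\sum_W(t_W+n_W)\le3dq^2|\mathcal H|^2.$$

By Turán's theorem, the hyperplanes agreeing with $W$ contain a pairwise agreeing family of size at least $n_W^2/(t_W+n_W)$. For some $W$ this size is at least $q^{L-2C_0-4}=q^{10}$.

From this family choose $W_1,\dots,W_{d+1}$ greedily, with any three of their defining forms $w_1,\dots,w_{d+1}$ independent. Their polynomials extend to one tuple $P$ of degree at most $d$ on $V$. Indeed, suppose $P$ fits the first $t-1$ of them. Its error on $W_t$ vanishes on $t-1$ distinct hyperplanes of $W_t$, so it is divisible by $w_1\cdots w_{t-1}$ there. Extending the quotient to $V$ corrects the error without changing the earlier restrictions.

All but $O(d^2q)$ members $W$ of the family meet $W_1,\dots,W_{d+1}$ in $d+1$ distinct hyperplanes of $W$, and therefore satisfy $P_W=P|_W$. This gives at least $q^9$ hyperplanes. The identities (10) have degree at most $4d$ and hold on all of them, so they hold on $V$.

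Suppose that the difference $R$ of the two sides of some identity (9) is nonzero. For each of our hyperplanes $W=\ker w$, the subspace $W\cap g_a^{-1}W$ lies in a member of $\mathcal M_2(R)$. Fix a nonzero form $\lambda$ vanishing on each of the at most $q^5$ members. Then

$$\lambda=w\circ(\alpha I+\beta g_a)$$

for one of these forms and some $(\alpha,\beta)\ne(0,0)$. Since $g_a$ is a weighted cyclic shift, $\alpha I+\beta g_a$ has rank at least $L-1$. There are thus at most $q^5\cdot q^2\cdot q=q^8$ possible $w$, a contradiction. So (9) also holds on $V$, and the formula is satisfiable. □

## 4 Optimality of the approximation bound

The *randomized exponential time hypothesis* (rETH) states that, for some $\delta>0$, no bounded-error randomized algorithm decides 3-SAT on $\nu$ variables in time $2^{\delta\nu}$. By the sparsification lemma [12], it excludes time $2^{o(\nu)}$ even when each variable occurs a bounded number of times.

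We use two standard facts about random projections; see [20]. Part (a) is the Johnson–Lindenstrauss estimate, and part (b) is Chevet's inequality.

**Lemma 5** *Let $G$ have $m$ rows and independent $\mathcal N(0,1/m)$ entries.*

*(a) For fixed vectors $a,z$ and $0<\varepsilon<1$,*

$$\mathrm{Prob}\{|\langle Ga,Gz\rangle-\langle a,z\rangle|>\varepsilon\|a\|\|z\|\}\le4\exp(-\varepsilon^2m/8).$$

*(b) For a bounded set $\mathcal T$ containing the origin, a standard normal vector $g$ and an absolute constant $C$,*

$$\mathbb E\sup_{z\in\mathcal T}\|Gz\|\le C\Big(\sup_{z\in\mathcal T}\|z\|+m^{-1/2}\,\mathbb E\sup_{z\in\mathcal T}\langle g,z\rangle\Big).$$

We now fix the parameters, in this order. Take integers $p,J\ge2$ and put $T=p(J+3)$. Choose $\mu$ in (4) so large that Lemma 4 applies. Then apply Proposition 2 with the resulting $C_0$, which determines $L$, $c$ and $q$. If some $\Lambda_W$ is empty, the formula is unsatisfiable and we stop. Finally, put

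$$m=q^{2(J+3)e},\qquad\text{so that}\qquad\sqrt m=q^{3e}/\eta.$$

Let $\mathcal F$ be the Euclidean space of real functions on the triples $(i,\mathbf v,\tau)$, where $e\le i\le e+J$, $\mathbf v\in V^i$ and $\tau$ is a label on the span of $\mathbf v$. In the inner product, such a triple has weight $|V|^{-i}$. For a label $\sigma$ on a proper subspace $U$, define

$$a_{U,\sigma}(i,\mathbf v,\tau)=h_iq^i\,\mathbf 1[\mathbf v\subset U,\ \tau=\sigma|_{\mathbf v}].$$

Let $\mathcal A$ be the set of all these vectors, and let $\mathcal A_2$ consist of those for which $U$ has codimension at least two. Then

$$\|a_{U,\sigma}\|^2\le\sum_ih_i^2q^i\le4q^{2e}.$$

Both $|\mathcal A|$ and $\dim\mathcal F$ are at most $2^{O(\nu^{1-c})}$. In particular $\ln|\mathcal A|\le(\log q)^{O(1)}$.

Take $G:\mathcal F\to\mathbb R^m$ as in Lemma 5, with respect to an orthonormal basis, and define

$$b_{W,\sigma}=Ga_{W,\sigma},\qquad\mathcal K=\{x\in\mathbb R^m:\ \|x\|\le2J,\ \ |\langle Ga,x\rangle|\le2\eta\text{ for all }a\in\mathcal A_2\}.$$

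**Proposition 3** *The following hold with probability $1-o(1)$.*

*(a) If the formula is satisfiable, there are $x\in\mathcal K$ and $\sigma_W\in\Lambda_W$ with $\langle b_{W,\sigma_W},x\rangle\ge1-\eta$ for every $W$.*

*(b) If it is unsatisfiable, then for every choice $\sigma_W\in\Lambda_W$ and every $x\in\mathbb R^m$,*

$$\big(\mathbb E_W|\langle b_{W,\sigma_W},x\rangle|^p\big)^{1/p}\le q^e\max_{a\in\mathcal A_2}|\langle Ga,x\rangle|+q\eta\|x\|.\tag{11}$$

*Proof* (a) Take $P$ from Proposition 2(a), and put $\sigma_W=\widehat P|_W$. Let $z(i,\mathbf v,\tau)=\mathbf 1[\tau=\widehat P|_{\mathbf v}]$, so that $\|z\|^2=J+1$. Lemma 4, applied to $\sigma-\widehat P|_U$, gives $|\langle a,z\rangle|\le\eta$ for all $a\in\mathcal A_2$. It also gives $\langle a_{W,\sigma_W},z\rangle=1$.

Apply Lemma 5(a) with $\varepsilon=\eta q^{-2e}$. Since $\varepsilon^2m=q^{2e}$, a union bound shows that $G$ changes each of these inner products by at most $\eta$, and that $\|Gz\|\le2J$. Take $x=Gz$.

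(b) Let $\mathcal T=\{z\in q^e\,\mathrm{conv}(\pm\mathcal A):\|z\|\le\eta\}$. Then

$$\mathbb E\sup_{z\in\mathcal T}\langle g,z\rangle\le2q^{2e}\sqrt{2\ln(2|\mathcal A|)}\le q^{3e}.$$

By Lemma 5(b) and Markov's inequality, with probability $1-o(1)$,

$$\|Gz\|\le q\eta\qquad\text{for all }z\in\mathcal T.\tag{12}$$

This event does not depend on a choice of labels.

Now fix the labels $\sigma_W$. By Proposition 2(b), Proposition 1 applies to each of the $J+1$ lengths $i$. Call $W$ *exceptional* if its conclusion fails for $W$ at some length. At most a $(J+1)\theta$ fraction of the hyperplanes are exceptional.

For any other $W$, let $\mathcal U_W$ collect the covering hyperplanes for all lengths, so that $|\mathcal U_W|+1\le q^{\mu+1}$. Apply Lemma 3 inside $W$ with $j=T$. We obtain coefficients $c_{W,U}$ with

$$1+\sum_U|c_{W,U}|\le q^{(\mu+1)T^2}\le q^e,$$

and the identity of that lemma fails with probability at most $q^{(T+1)(\mu+1-e)}\le\theta$. For exceptional $W$, put $c_{W,U}=0$. Define

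$$r_W=a_{W,\sigma_W}-\sum_Uc_{W,U}\,a_{U,\sigma_W|_U}.\tag{13}$$

The vectors in the sum belong to $\mathcal A_2$, and $r_W\in q^e\,\mathrm{conv}(\pm\mathcal A)$. Pointwise, $r_W$ is $a_{W,\sigma_W}$ multiplied by $1-\sum_Uc_{W,U}\mathbf 1[\mathbf v\subset U]$. This factor has absolute value at most $q^e$, so $\|r_W\|\le2q^{2e}$.

Write $r_W=r'_W+r''_W$, where $r'_W$ is the restriction to popular pairs $(\mathbf v,\tau)$. If $W$ is not exceptional, the factor above vanishes on all tuples popular for $W$, except for at most $2\theta|W|^i$ of each length. Consequently

$$\mathbb E_W\|r'_W\|^2\le4(J+3)q^{4e}\theta.$$

Each triple belongs to the support of $r''_W$ for less than a $\theta$ fraction of $W$. Applying the Cauchy–Schwarz inequality on that support gives $\mathbb E_W\langle r''_W,z\rangle^2\le4q^{4e}\theta$ for every unit vector $z$. Hence $\mathbb E_W\langle r_W,z\rangle^2\le q^{5e}\theta$. Since $\theta=\eta^pq^{-3pe}$,

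$$\mathbb E_W|\langle r_W,z\rangle|^p\le(2q^{2e})^{p-2}q^{5e}\theta\le\eta^p.\tag{14}$$

Let $p'$ be the conjugate exponent, and take any real weights with $\mathbb E_W|s_W|^{p'}\le1$. By (14) and Hölder's inequality, $\mathbb E_Ws_Wr_W$ has norm at most $\eta$. Since $\mathbb E_W|s_W|\le1$, this vector lies in $\mathcal T$. By (12) and duality,

$$\big(\mathbb E_W|\langle Gr_W,x\rangle|^p\big)^{1/p}\le q\eta\|x\|\qquad\text{for all }x.$$

Applying $G$ to (13) and using the triangle inequality proves (11). □

We can now prove the main result.

**Theorem 2** *Assume rETH. For every $\epsilon\in(0,1)$ there are $c,C>0$ such that no bounded-error randomized algorithm running in time $\exp((\ln N)^{1+c})$ distinguishes*

$$f_{\max}\ge\tfrac12\qquad\text{from}\qquad g^{\rm sdp}_{\max}\le m^{-1+\epsilon}.$$

*This holds for instances of the form (3) with $m\le n$ and $N\le\exp((\ln m)^C)$. Consequently, for no fixed $\epsilon>0$ can the optimal value of (1) or (2) be approximated in randomized polynomial time with ratio $\min\{m,n\}^{-1+\epsilon}$.*

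*Proof* Take $p=2$ and $J$ with $9/(2J+6)<\epsilon$. Consider

$$\max\Big\{\mathbb E_W\sum_{\sigma\in\Lambda_W}\langle b_{W,\sigma},x\rangle^2y_{W,\sigma}^2:\ \ x\in\mathcal K,\ \ \sum_{\sigma}y_{W,\sigma}^2\le1\text{ for all }W\Big\}.$$

After rescaling, this has the form (3). Adding variables $y$ with zero objective coefficients ensures $n\ge m$.

If the formula is satisfiable, Proposition 3(a) gives $f_{\max}\ge(1-\eta)^2>1/2$.

Suppose that it is unsatisfiable, and let $(X,Y)$ be feasible for (2). For each $W$, choose $\sigma_W$ maximizing $b_{W,\sigma}^\top Xb_{W,\sigma}$. With $\xi\sim\mathcal N(0,X)$,

$$(\mathcal BX)\bullet Y\le\mathbb E_\xi\mathbb E_W\langle b_{W,\sigma_W},\xi\rangle^2.$$

Feasibility gives $\mathbb E\|\xi\|^2\le4J^2$. It also bounds the variance of each $\langle Ga,\xi\rangle$, $a\in\mathcal A_2$, by $4\eta^2$. Hence $\mathbb E\max_{a\in\mathcal A_2}\langle Ga,\xi\rangle^2=O(\eta^2\ln|\mathcal A|)$. Squaring (11) and averaging over $\xi$ yields

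$$g^{\rm sdp}_{\max}\le O(q^{2e}\eta^2\ln|\mathcal A|)+8J^2q^2\eta^2\le q^{3e}\eta^2=m^{-1+9/(2J+6)}.$$

To obtain rational data, approximate the vectors $Ga$ to accuracy $\eta/m$, and relax the bound $2\eta$ in $\mathcal K$ to $3\eta$. This changes only constants in the estimates above.

The construction time and $N$ are at most $2^{O(\nu^{1-c})}$, while $\ln m=\Theta(\nu^c)$. This gives the stated bound on $N$. An algorithm with the stated running time would decide the formula in time $2^{O(\nu^{1-c^2})}$, contrary to rETH.

The last assertion follows by applying the first with $\epsilon/2$ and using $f_{\max}\le g^{\rm sdp}_{\max}$. □

On these instances Theorem 1 has ratio $m^{-1-o(1)}$. Thus Theorems 1 and 2 determine the exponent.

## 5 Extensions and discussions

The freedom to choose $p$ in Proposition 3 gives the corresponding result for every order.

**Theorem 3** *Assume rETH, and fix $D\ge3$ and $\epsilon>0$. Consider the maximization of a $D$-linear form in which each block ranges over a bounded set defined by constraints $x^\top Ax\le1$ with $A\succeq0$. No randomized polynomial time algorithm attains the ratio $m^{-(D-2)/2+\epsilon}$ when $D-2$ blocks have dimension $m$ and the other two have dimension at least $m$. This holds for instances of size quasi-polynomial in $m$.*

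*Proof* Take $p=\max\{2,D-2\}$ and maximize

$$\mathbb E_W\sum_{\sigma\in\Lambda_W}y_{W,\sigma}\,y'_{W,\sigma}\prod_{t=1}^{D-2}\langle b_{W,\sigma},x^t\rangle$$

over $x^1,\dots,x^{D-2}\in\mathcal K$, with $y$ and $y'$ constrained and padded as in Theorem 2. In the satisfiable case, the value is at least $(1-\eta)^{D-2}>1/2$.

In the unsatisfiable case, $\sum_\sigma|y_{W,\sigma}y'_{W,\sigma}|\le1$, so we may retain one maximizing label for each $W$. On $\mathcal K$, the right side of (11) is at most $3q^e\eta$. Hölder's inequality bounds the value by

$$(3q^e\eta)^{D-2}=3^{D-2}\,m^{-(D-2)(J-1)/(2J+6)}.$$

Choose $J$ large and conclude as in Theorem 2. □

Hence the exponent in the ratio $(d_1\cdots d_{D-2})^{-1/2}$ of [8] cannot be improved by an algorithm whose guarantee is independent of the two largest dimensions.

Theorem 2 also covers the complex maximization model of [21]. For our real data and complex feasible $x,y$, the matrices $\mathrm{Re}(xx^H)$ and $\mathrm{Re}(yy^H)$ are feasible for (2) and have the same objective value. So the complex optimum lies between $f_{\max}$ and $g^{\rm sdp}_{\max}$.

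The following observation shows that the constraints on $x$ are responsible for the exponent one in the family (3). It uses a list of candidate directions in the manner of [11].

**Proposition 4** *If $x^\top x\le1$ is the only constraint on $x$ in (3), an $m^{-1/2}$-bound approximation solution can be found in deterministic polynomial time.*

*Proof* For fixed $x$, the optimum over $y$ is $\sum_k\max_l(b_{kl}^\top x)^2$. Let $b_k$ be the vector selected from group $k$ at an optimal solution, and put $S=\sum_kb_kb_k^\top$. Then $f_{\max}=\|S\|$, and we may assume $S\ne0$.

Some coordinate vector has value at least $\mathrm{tr}\,S/m$. Averaging over the directions $b_k/\|b_k\|$ with weights $\|b_k\|^2$ shows that one of them has value at least $\mathrm{tr}(S^2)/\mathrm{tr}\,S\ge f_{\max}^2/\mathrm{tr}\,S$. The larger of these two bounds is at least $f_{\max}/\sqrt m$. It suffices to try all coordinate vectors and all normalized nonzero $b_{kl}$. □

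**Remark** The lower bounds are sharp in the smaller dimension, but in terms of the input length they give only a factor $\exp((\ln N)^{c'})$ for some $c'>0$. They do not determine the best ratio when $n$ is polynomial in $m$, or when both blocks range over spheres. In the reduction, the loss arises because each Boolean value occupies a whole element of $\mathbb F_q$. Whether the ratio $m^{-1+\epsilon}$ remains hard on instances of size polynomial in $m$ is left open.
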